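# Certifying Alternating and Predictive Saddle-Point Solvers with One Oscillator

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for adversarial training are often justified by showing that they damp the oscillation on the scalar game $uv$. We study how much this calculation proves for deterministic fixed-coefficient solvers with nonnegative weights. Each player may follow its own rule, so alternation, one-sided prediction and unequal momenta are included.

Suppose the damping per iteration on $uv$ has order $\eta^2$ or $\eta^4$ in the learning rate $\eta$, or has any order and all weights are positive. We prove that, for small learning rates, the solver converges on every unconstrained smooth convex-concave problem with a saddle point. The rate need only be small relative to the non-bilinear part of the loss. The bilinear part may use the whole open stability interval found on $uv$.

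For damping of order $\eta^2$, the last iterate has gradient norm $O(1/\sqrt k)$. In that case, linear stability off the kernel of the Hessian also implies local convergence at degenerate convex-concave saddles. With damping of order $\eta^6$ and some zero weights, the test can give the wrong answer.

## 1 Introduction

Yadav et al. (2018) stabilize adversarial training by letting one player respond to a predicted position of the other. Their explanation comes from bilinear games, where plain alternation behaves like an undamped harmonic oscillator and prediction adds friction. They argue that this picture also describes the asymptotics of general smooth problems. Their convergence theorem does not capture the friction, since it concerns averaged iterates, uses decreasing learning rates and assumes bounded iterates.

Many later solvers were designed on the same oscillator, and their nonlinear convergence was then proved one solver at a time. Ordinary perturbation theory does not bridge the gap. The friction has size $\eta^2$ or less, while the nonlinear terms have size $\eta$. At a degenerate saddle, some directions have no linear friction at all.

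In this paper we prove that the oscillator calculation is nevertheless a certificate of convergence for a large class of solvers on smooth convex-concave problems. It gives the exact exponent in the convergence rate, and the admissible learning rates for the bilinear part of the loss. The certificate is valid when the damping has order $\eta^2$ or $\eta^4$, or when all weights are positive. We show by example that this restriction cannot be dropped. As an application, we classify all combinations of prediction and heavy-ball momentum at small learning rates.

## 2 Proposed Test

We consider

$$\min_u\max_v\ \mathcal L(u,v)\tag{1}$$

over Euclidean spaces. We write $z=(u,v)$ and use $|\cdot|$ for the Euclidean norm. In iteration $k$, a *solver* queries finitely many points $z_i^k=(u_i^k,v_i^k)$:

$$
\begin{aligned}
u_i^k&=u^k+\sum_{n\ge0}(A_nx^{k-n})_i,& v_i^k&=v^k+\sum_{n\ge0}(B_ny^{k-n})_i &&\text{(choose a query)}\\
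x_i^k&=-\eta\nabla_u\mathcal L(z_i^k),& y_i^k&=\eta\nabla_v\mathcal L(z_i^k)&&\text{(evaluate)}\\
u^{k+1}&=u^k+b\cdot x^k,& v^{k+1}&=v^k+c\cdot y^k&&\text{(update).}
\end{aligned}\tag{2}
$$

Here $b\cdot x=\sum_i b_ix_i$, and $x^k=y^k=0$ for $k<0$. The real matrices $A_n,B_n$ act on the query index and decay geometrically in $n$. The matrices $A_0,B_0$ are strictly lower triangular.

The *weights* $b,c$ are nonnegative vectors that each sum to one. Unequal learning rates $\alpha,\beta$ reduce to $\eta=\sqrt{\alpha\beta}$ by rescaling $u$ and $v$.

On a quadratic form, a *mode* is a nonzero complex solution of (2), defined for all $k\in\mathbb Z$ and proportional to $\zeta^k$. The solver is *strictly stable* on that form if no mode has $|\zeta|\ge1$.

> **Oscillator Test**
>
> Apply the solver to $\mathcal L=uv$ on $\mathbb R\times\mathbb R$. Let $(0,\eta_\star)$ be the largest interval of this form on which it is strictly stable.
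>
> The solver **passes** if $\eta_\star>0$. Its slowest modes then satisfy
> $$\log|\zeta|=-(d+o(1))\,\eta^{2p}\qquad(\eta\to0)$$
> for some $d>0$ and some integer $p\ge1$.

Appendix A proves the expansion. It also shows that passing is equivalent to converging on $uv$ for all small $\eta$.

## 3 Background

### 3.1 Training schemes in the form (2)

The prediction method evaluates $\nabla_u\mathcal L$ at $(u^k,v^k)$ and $\nabla_v\mathcal L$ at $(2u^{k+1}-u^k,v^k)$. It has two queries, with $b=(1,0)$ and $c=(0,1)$. Zero weights are typical of alternation, because each query serves only one player.

Extragradient, optimistic gradients, fixed delays and repeated discriminator steps also fit (2). So does momentum. There $z^k$ is the point where the iterate would come to rest if all later gradients vanished, and the usual iterate is a query.

### 3.2 From linear to nonlinear stability

Gidel et al. (2019) and Zhang & Yu (2020) analyze many solvers on bilinear games. Chambolle & Pock (2011) treat prediction with bilinear coupling. Hamedani & Aybat (2021) handle nonlinear coupling by extrapolating one player's gradients. Gorbunov et al. (2022) and Cai et al. (2022) prove $O(1/\sqrt k)$ last-iterate rates for extragradient and optimistic methods. Golowich et al. (2020) obtain the matching lower bound for extragradient from bilinear games.

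Two works are closest to ours.

- Lee et al. (2024) introduce Alex-GDA, which has extrapolation parameters $\gamma,\delta$. They prove convergence on bilinear games when $\gamma+\delta>2$, and on strongly convex-concave games when $\gamma,\delta>1$.
- Shugart et al. (2026) prove that alternating updates with momentum $-1/2$ have mean squared gradient $O(1/k)$ on smooth convex-concave problems. They certify other parameters numerically.

Like both, we apply convexity and concavity separately, at points that mix different iterates. See Krivchenko et al. (2026) for interpolation inequalities of this type. Monotonicity of the gradient field would not be enough: on a monotone field that only rotates $u$, prediction reduces to forward Euler and diverges.

The idea of a decisive scalar test goes back to Dahlquist (1978), whose equivalence concerns A-stable, hence implicit, methods. For explicit Runge–Kutta methods, Tadmor (2023) treats linear systems, and Ranocha & Ketcheson (2020) show failures of energy stability for nonlinear ones. In continuous time, Holding & Lestas (2021) show that the limiting oscillations of convex-concave gradient dynamics solve a linear equation. Lemma 4 is a quantitative relative of that fact.

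## 4 Interpretations of the test

We first explain informally why the test works, then show how to compute it, and finally state the theorems.

### 4.1 An informal picture

Take two queries. Convexity at the first and concavity at the second give a lower and an upper bound for the loss at a mixed point. We call the difference their *slack*. It vanishes for bilinear losses. Conversely, small slack forces the gradients along the trajectory to be almost linear.

Now sum the slack over all pairs of queries that are $m$ iterations apart. Up to small errors, the result is a polynomial in $m$. A nonnegative polynomial cannot have odd degree or a negative leading coefficient. Damping on the oscillator rules out the remaining possibility, a positive leading coefficient of even degree. So the total slack is bounded, and the nonlinearity cannot keep feeding energy into the oscillation.

### 4.2 Computing the damping

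Put $\zeta=e^t$, $A=\sum_nA_n\zeta^{-n}$ and $B=\sum_nB_n\zeta^{-n}$. Throughout, a prime marks the second player's version of an object and never denotes a derivative. By the implicit function theorem, the equations

$$P=\mathbf 1+\lambda AQ,\qquad Q=\mathbf 1+\lambda'BP,\qquad \lambda\,b\cdot Q=\lambda'\,c\cdot P=e^t-1\tag{3}$$

have a unique analytic solution near $t=0$ with $P(0)=Q(0)=\mathbf 1$. Set $\Phi=\lambda\lambda'$. The slow modes on $uv$ solve $\Phi(t)=-\eta^2$.

If $\Phi$ is even, there is no damping. Otherwise $p$ and $d\ne0$ are determined by

$$\tfrac12\big(\Phi(t)-\Phi(-t)\big)=2(-1)^pd\,t^{2p+1}+O(t^{2p+3}),\tag{4}$$

and the solver passes exactly when $d>0$.

Usually the first term decides. The numbers $h_u=\sum_nc^TA_n\mathbf 1$ and $h_v=\sum_nb^TB_n\mathbf 1$ measure how many iterations ahead each player is seen by its opponent. Equation (3) gives

$$\Phi=t^2-(h_u+h_v-1)t^3+O(t^4).\tag{5}$$

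So if $h_u+h_v\neq1$, then $p=1$ and $2d=h_u+h_v-1$.

### 4.3 Convergence theorems

Define

$$\bar u^l=\frac1l\sum_{k=0}^{l-1}\sum_jc_ju_j^k,\qquad \bar v^l=\frac1l\sum_{k=0}^{l-1}\sum_ib_iv_i^k,\qquad g_k=\max_i|\nabla\mathcal L(z_i^k)|.$$

**Theorem 1.** *Suppose a solver of the form (2) passes the test, and that either $p\le2$ or all its weights are positive. For every $0\le\kappa<\eta_\star$ there are $\varepsilon,C>0$, depending only on the solver and $\kappa$, with the following property.*

*Let $\mathcal L=v^TKu+\mathcal L_0(u,v)$, where $\mathcal L_0$ is convex-concave with $L_0$-Lipschitz gradient. Suppose $\mathcal L$ has a saddle point $z^\star$, and put $R=|z^0-z^\star|$. If $\eta\|K\|\le\kappa$ and $\eta L_0\le\varepsilon$, then:*

*(a) $|z^k-z^\star|\le CR$, and the iterates and all queries converge to one saddle point.*

*(b) For every $z=(u,v)$ and $l\ge1$,*
$$\mathcal L(\bar u^l,v)-\mathcal L(u,\bar v^l)\le\frac{|z^0-z|^2+CR^2}{2\eta l}.$$

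*(c) $\min_{k<l}g_k\le CR/(\eta\, l^{1/(2p)})$. If $p=1$ or all weights are positive, the last iterate $g_l$ obeys the same bound.*

*(d) If $p=1$ and $\mathcal L$ is $\mu$-strongly convex-concave, then $|z^k-z^\star|\le CRe^{-\eta\mu k/C}$.*

Taking $K=0$ gives an equivalence. For a solver with $p\le2$ or positive weights, small-step convergence on $uv$ is the same as small-step convergence on all smooth convex-concave problems with a saddle point.

The exponent in (c) is attained on scalar bilinear games (Appendix A). The range of $\kappa$ extends up to the first learning rate at which $uv$ has a non-decaying mode.

The next theorem justifies linearization at degenerate saddles, where the classical eigenvalue criterion is inconclusive. It does not require a small learning rate.

**Theorem 2.** *Suppose a solver of the form (2) passes the test with $p=1$. Let $\mathcal L$ be $C^2$ and convex-concave near a stationary point $z^\star$. Fix $\eta$ such that the solver is strictly stable on the quadratic part of $\mathcal L$ at $z^\star$, restricted to $(\ker\nabla^2\mathcal L(z^\star))^\perp$.*

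*Then there is a constant $C$ such that, whenever $R=|z^0-z^\star|$ is small enough, the iterates stay within $CR$ of $z^\star$, converge to a local saddle point, and satisfy $\sum_kg_k^2\le CR^2$.*

Finally, the condition $p\le2$ in Theorem 1 is sharp.

**Theorem 3.** *There are a solver of the form (2) that passes the test with $p=3$, a convex-concave loss on $\mathbb R^2\times\mathbb R^2$ with Lipschitz gradient and a unique saddle point, and an initial point, such that the solver fails to converge to the saddle point for every sufficiently small $\eta>0$.*

The proofs are in the Appendix.

## 5 Examples

### 5.1 Prediction and its relatives

| Solver | $h_u$ | $h_v$ | $h_u+h_v-1$ |
|---|---|---|---|
| Simultaneous updates | $0$ | $0$ | $-1$ |
| Alternating updates | $1$ | $0$ | $0$ ($\Phi$ is even) |
| Prediction | $2$ | $0$ | $1$ |
| Extragradient or optimistic gradients | $1$ | $1$ | $1$ |
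| Alex-GDA | $\gamma$ | $\delta-1$ | $\gamma+\delta-2$ |
| Alternation with $n$ unrolled ascent steps and stopped gradients (Metz et al., 2017) | $1$ | $n$ | $n$ |

Whenever the last column is positive, Theorem 2 and all parts of Theorem 1 apply. In particular, the bilinear condition $\gamma+\delta>2$ of Lee et al. suffices on all smooth convex-concave problems with a saddle point, at small learning rates.

For prediction on $uv$, the iteration matrix has determinant $1-\eta^2$ and trace $2-2\eta^2$, so $\eta_\star^2=4/3$. This constant is known for the Chambolle–Pock method (Banert et al., 2023). By Theorem 1, every rate with $\eta^2\|K\|^2<4/3$ remains convergent under sufficiently small nonlinear convex-concave coupling, uniformly in the dimension and the conditioning of $K$.

### 5.2 Prediction with momentum

Give the players momenta $\beta_u,\beta_v\in(-1,1)$ and predict $\gamma\in\mathbb R$ steps ahead:

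$$
\begin{aligned}
\tilde u^{k+1}&=\tilde u^k+\beta_u(\tilde u^k-\tilde u^{k-1})-(1-\beta_u)\eta\nabla_u\mathcal L(\tilde u^k,\tilde v^k),\\
\tilde v^{k+1}&=\tilde v^k+\beta_v(\tilde v^k-\tilde v^{k-1})+(1-\beta_v)\eta\nabla_v\mathcal L\big(\tilde u^{k+1}+\gamma(\tilde u^{k+1}-\tilde u^k),\tilde v^k\big).
\end{aligned}
$$

The initial velocities are zero. Put $m_u=\beta_u/(1-\beta_u)$ and $m_v=\beta_v/(1-\beta_v)$.

**Corollary 1.** *This scheme converges to a saddle point on every $L$-smooth convex-concave problem that has one, for all sufficiently small $\eta L$, if and only if*

$$\gamma>m_u+m_v,\qquad\text{or}\qquad \gamma=m_u+m_v\ \text{ and }\ \beta_u\beta_v<0.$$

*Proof.* Set $u^k=\tilde u^k+m_u(\tilde u^k-\tilde u^{k-1})$, and define $v^k$ likewise. Then $u^{k+1}=u^k+x_1^k$ and $\tilde u^k=u^k-\sum_{n\ge1}\beta_u^nx_1^{k-n}$, so the scheme has the form (2). With $E=1-e^{-t}$,

$$\Phi=4\sinh^2(t/2)\,\frac{(1+m_uE)(1+m_vE)}{1+\gamma E}.$$

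The odd part of $\log(1+mE)$ is $mt+(m/6+m^2/2+m^3/3)t^3+O(t^5)$. There are three cases.

- If $\gamma\ne m_u+m_v$, then $p=1$ and $2d=\gamma-m_u-m_v$.
- If $\gamma=m_u+m_v$ and $m_um_v\neq0$, then $p=2$ and $2d=-m_um_v(1+\gamma)$. Here $1+\gamma>0$, because $m_u,m_v>-1/2$.
- In the remaining case $\Phi$ is even.

Theorem 1 and Lemma 1 now give the claim. ∎

Thus one-step prediction tolerates equal momenta exactly below $1/3$, while equal momenta of $0.9$ require $\gamma>18$. Without prediction, every common momentum in $(-1,0)$ gives an $O(1/\sqrt k)$ last-iterate rate.

## 6 Conclusion

For solvers of the form (2) with $p\le2$ or positive weights, a damped oscillator certifies convergence on smooth convex-concave problems, even when the players follow different rules. For $p=3$ with zero weights, it need not.

The results assume exact gradients, no constraints and fixed coefficients, so they do not cover Adam or nonconvex networks. The constant $\varepsilon$ comes from a compactness argument and is not explicit. For $p=2$ with zero weights, we prove convergence of the last iterate but a gradient rate only for the best iterate.

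# Appendix

## A Derivation of the damping formula

Fix $\rho\in(0,1)$ such that the series $A,B$ converge in a neighborhood of $\{|\zeta|\ge\rho\}$. Let $J$ be the rotation of the plane by $\pi/2$.

**Lemma 1.** *For small $\eta$, the modes on $uv$ with $|\zeta|\ge\rho$ have $\zeta\in\{\zeta_+,\overline{\zeta_+}\}$, and uniformly in $k$,*

$$|z^k|=\big((1+O(\eta))|\zeta_+|^k+O(\rho^k)\big)|z^0|.$$

*If $\Phi$ is even, then $|\zeta_+|=1$. Otherwise $\log|\zeta_+|=-(d+o(1))\eta^{2p}$, with $p,d$ as in (4).*

*Proof.* Let $\hat z=\sum_{k\ge0}z^k\zeta^{-k}$. Eliminating the queries by a Neumann series gives

$$M(\zeta)\hat z=\zeta z^0,\qquad M=(\zeta-1)I-\eta J+O(\eta^2),$$

where the error is analytic and uniform on $|\zeta|\ge\rho$. The matrix $M$ is invertible outside the two discs $|\zeta-1\mp i\eta|<\eta/2$. By Rouché's theorem, its determinant has one zero in each.

The residues of $M^{-1}$ are the spectral projectors of $J$, up to $O(\eta)$. Moving the contour in $z^k=\frac1{2\pi i}\oint\zeta^kM^{-1}z^0\,d\zeta$ to $|\zeta|=\rho$ gives the formula for $|z^k|$.

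If $\Phi(t)=-\eta^2$, then by (3) the values $u=1$, $v=-\lambda/\eta$, $u_i=P_i$, $v_i=Q_iv$ form a mode with $\zeta=e^t$. The even part of $\Phi$ equals $-\eta^2$ at a point $i\omega$, with real $\omega=\eta+O(\eta^3)$. Including the odd part moves this root by

$$-(1+o(1))\frac{2(-1)^pd\,(i\eta)^{2p+1}}{2i\eta}=-(d+o(1))\eta^{2p}.\qquad∎$$

To see that Theorem 1(c) is sharp, take $\mathcal L=(\omega/\eta)uv$ with $\omega=l^{-1/(2p)}$ and $l$ large. Lemma 1 shows that $|z^k|$ is comparable to $R$ for all $k\le l$. (For bounded $k$ this is immediate.) The queries lie within $O(\omega R)$ of the iterates, so $\min_{k\le l}g_k$ is at least a constant times $\omega R/\eta$.

## B Proof of Theorem 1

Lemma 2 is the basic energy inequality. Lemmas 3–5 bound the deviation from bilinear behavior by the slack. Lemmas 6–8 bound the slack in turn.

### B.1 Conventions and the energy inequality

Write $G=\eta(-\nabla_u\mathcal L,\nabla_v\mathcal L)$ and $w_i=(x_i,y_i)$. We let $\zeta$ act on sequences as the forward shift, and set $\Delta=\zeta-1$.

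A *filter* is a real Laurent series in $\zeta$ that has finitely many positive powers and converges near $\{|\zeta|\ge\rho\}$. A filter that vanishes at $\zeta=1$ is $\Delta$ times a filter.

We use a small parameter $\theta\in(0,1)$, and choose $\varepsilon$ after $\theta$. Constants in $\lesssim$ and $O(\cdot)$ depend on the solver, on $\kappa$ and on any fixed filter or lag involved. **They do not depend on $\theta$.** Constants that do are written $C_\theta$.

Put

$$a_k=\sum_{n\ge0}\rho^n\max_i|w_i^{k-n}|.$$

Since (2) is explicit and $G$ is $(\kappa+\varepsilon)$-Lipschitz,

$$|z_i^k-z^k|+|\Delta z^k|+|G(z^k)|+a_{k+1}\lesssim a_k.\tag{6}$$

At the true initial time we also have $a_0\lesssim R$.

**Restarting.** We need estimates that start at an arbitrary time. Rename that time $0$ and keep the numbers $a_k$. Overwrite the past by $z^k=z_i^k=z^0$ and $w_i^k=0$ for $k<0$. Then, for all $k\in\mathbb Z$,

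$$\Delta u=b\cdot x,\quad u_i=u+(Ax)_i+s_i,\qquad \Delta v=c\cdot y,\quad v_i=v+(By)_i+s_i'.\tag{7}$$

The sequences $s,s'$ account for the erased memory. They vanish for $k<0$ and are $O(\rho^ka_0)$ for $k\ge0$.

Fix a final time $l\ge0$. For sequences, write

$$\langle U,V\rangle=\sum_{k<l}U^k\cdot V^k,\qquad \|U\|^2=\langle U,U\rangle.$$

All such sums below have finitely many nonzero terms. Let $R_k=|z^k-z^\star|$.

**Slack.** For queries $\alpha=(k,i)$ and $\beta=(k+m,j)$, put $\ell_\alpha=\eta\mathcal L(z_\alpha)$ and

$$\sigma(\alpha,\beta)=\ell_\beta-\ell_\alpha+x_\alpha\cdot(u_\beta-u_\alpha)+y_\beta\cdot(v_\alpha-v_\beta).$$

At nonnegative times, this is the concavity upper bound for $\eta\mathcal L(u_\beta,v_\alpha)$ minus the convexity lower bound. Hence

$$0\le\sigma(\alpha,\beta)\le\sigma(\alpha,\beta)+\sigma(\beta,\alpha)=-(w_\beta-w_\alpha)\cdot(z_\beta-z_\alpha).\tag{8}$$

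The slack is zero if both times are negative. For fixed $m$, it is $O(a_0^2)$ if exactly one is negative. Define

$$q_{ij}(m)=\sum_{k<l}\sigma\big((k,i),(k+m,j)\big),\qquad \Gamma=\ell_1^l-\eta\mathcal L(z^0).$$

Convexity and concavity give $\eta|\mathcal L(z)-\mathcal L(z^\star)|\le|G(z)||z-z^\star|$, so

$$|\Gamma|\lesssim a_l(R_l+a_l)+a_0R_0.\tag{9}$$

**Lemma 2.** *Let $\hat u=\sum_jc_ju_j$, $\hat v=\sum_ib_iv_i$, and*

$$\mathcal D=\big\langle\Delta u,\hat u-\tfrac{1+\zeta}2u\big\rangle+\big\langle\Delta v,\hat v-\tfrac{1+\zeta}2v\big\rangle.$$

*Then for every point $z^\circ=(u^\circ,v^\circ)$,*

$$\eta\sum_{k=0}^{l-1}\big[\mathcal L(\hat u^k,v^\circ)-\mathcal L(u^\circ,\hat v^k)\big]+\tfrac12|z^l-z^\circ|^2+\mathcal D\le\tfrac12|z^0-z^\circ|^2+\sum_{i,j}b_ic_jq_{ij}(0).$$

*Proof.* For two queries $i,j$ in the same iteration, convexity and concavity give

$$\eta\mathcal L(u_j,v^\circ)-\eta\mathcal L(u^\circ,v_i)\le\sigma(i,j)+x_i\cdot(u^\circ-u_j)+y_j\cdot(v^\circ-v_i).$$

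Average with weights $b_ic_j$, apply Jensen's inequality, and sum over $k$. ∎

### B.2 Deviation from bilinear behavior

Let $Hz=\eta(-K^Tv,Ku)$. Define $(n_i,n_i')=w_i-Hz_i$ at all times. For $k\ge0$, this is an $\varepsilon$-Lipschitz function of $z_i^k$.

Use the singular value decomposition to split each player's space orthogonally. The *slow* part corresponds to singular values of $\eta K$ that are at most $\theta$, and includes the kernels. The rest is the *fast* part.

On the fast part, (7) and $w_i=Hz_i+(n_i,n_i')$ form a direct sum of forced copies of the solver on $uv$. Their learning rates lie in $[\theta,\kappa]$. The matrix of each copy is invertible for $|\zeta|\ge1$ by strict stability. After the update equations are divided by $\zeta$, it is also invertible at infinity, because (2) is explicit.

By compactness and Cauchy's estimates, the inverse is a series in $\zeta^{-1}$ whose $j$th coefficient has norm at most $C_\theta\rho_\theta^j$, for some $\rho_\theta\in(\rho,1)$. We apply this inverse after subtracting from each sequence its constant value at negative times.

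**Lemma 3.** *For $k\ge0$,*

$$|w_i^k-\Delta z^k|+|\Delta^2z^k|\lesssim(\theta+\varepsilon)a_k+C_\theta\varepsilon\sum_{j=0}^k\rho_\theta^{k-j}a_j+C_\theta\rho_\theta^ka_0.$$

*Proof.* The slow component of $G$ is $(\theta+\varepsilon)$-Lipschitz. By (6), the first term bounds the slow components on the left.

On the fast part, a forcing $(n,n')$ that is constant in both $k$ and $i$ moves the equilibrium and produces $w=0$. Dividing the corresponding transfer function by $\Delta$, we find that the fast component of $w$ is a causal, geometrically decaying convolution of

$$n_i-n_1,\quad n_i'-n_1',\quad\Delta n_1,\quad\Delta n_1',\quad s,\quad s'.$$

The first four are $O(\varepsilon a_k)$ for $k\ge0$, are $O(a_0)$ for $k=-1$, and vanish earlier. This gives the other two terms. ∎

Set

$$\bar a=\max_{0\le k\le l}a_k,\qquad \delta=\theta\bar a+C_\theta a_0,\qquad \mathcal B=\delta^2/\theta.$$

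Here $C_\theta\ge1$ dominates the constants in Lemma 3 and in the proof of Lemma 5. We require $C_\theta\sqrt\varepsilon\le\theta$. Note that $\mathcal B\ge\bar a\delta$.

At all times up to $l$ plus any fixed lag, Lemma 3 gives

$$|w_i-\Delta z|+|\Delta^2z|\lesssim\delta,\qquad\text{and hence}\qquad a_l\lesssim|\Delta z^l|+\delta.\tag{10}$$

By (8), each individual slack at a fixed lag is $O(\mathcal B)$ at those times.

**Lemma 4.** *Take finitely many queries at nonnegative times, with all pairwise slacks at most $\bar\sigma$. If $\sum_\alpha\gamma_\alpha=0$, then*

$$\Big|\sum\gamma_\alpha n_\alpha\Big|\le\varepsilon\Big|\sum\gamma_\alpha v_\alpha\Big|+\sqrt{2\varepsilon\bar\sigma}\sum|\gamma_\alpha|.$$

*The same holds with $(n',u)$ in place of $(n,v)$.*

*Proof.* A bilinear function has zero slack, so $\mathcal L$ and $\mathcal L_0$ have the same slacks. For a probability vector $\pi$, let $v_\pi=\sum\pi_\alpha v_\alpha$ and

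$$F(u)=\eta\mathcal L_0(u,v_\pi)-\sum_\alpha\pi_\alpha\big[\eta\mathcal L_0(z_\alpha)-n_\alpha\cdot(u-u_\alpha)\big].$$

Concavity in $v$ and convexity in $u$ give $F\ge0$. For any fixed query $\beta$, concavity also gives $F(u_\beta)\le\sum_\alpha\pi_\alpha\sigma(\alpha,\beta)\le\bar\sigma$.

A nonnegative function with $\varepsilon$-Lipschitz gradient satisfies $|\nabla F|^2\le2\varepsilon F$. Therefore

$$\Big|\eta\nabla_u\mathcal L_0(u_\beta,v_\pi)+\sum\pi_\alpha n_\alpha\Big|\le\sqrt{2\varepsilon\bar\sigma}.$$

Apply this to the normalized positive and negative parts of $\gamma$, and subtract. The second claim is symmetric. ∎

Let $N=2p+3$. Let $S_i$ and $S_i'$ be the Taylor polynomials of degree $N$, in powers of $\zeta-1$, of $Q_i/(b\cdot Q)$ and $P_i/(c\cdot P)$. Put $T_i=S_i\Delta$ and $T_i'=S_i'\Delta$. Define the *residuals*

$$e_i=x_i-T_iu,\qquad e_i'=y_i-T_i'v.$$

Since $b\cdot S=c\cdot S'=1$, we have $b\cdot e=c\cdot e'=0$. By (10), the residuals are pointwise $O(\delta)$. Equation (7) becomes

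$$u_i=\tilde P_iu+(Ae)_i+s_i,\qquad v_i=\tilde Q_iv+(Be')_i+s_i',\tag{11}$$

where $\tilde P=\mathbf 1+AT$ and $\tilde Q=\mathbf 1+BT'$. By (3), the filters $T,T',\tilde P,\tilde Q$ agree with $\lambda Q,\lambda'P,P,Q$ through order $t^N$.

Set

$$\mathcal N=\|e\|^2+\|e'\|^2+\|\Delta^{p+2}z\|^2,\qquad \mathcal E=\mathcal N+\mathcal B,\qquad D=\|\Delta^{p+1}z\|^2.$$

Let $\mathcal S$ be the sum, over $0\le k<l$, of the largest slack between queries with times in $[k,k+N]$.

**Lemma 5.** *For small $\theta$, we have $\mathcal N\lesssim\theta^2(D+\mathcal S)+\delta^2$.*

*Proof.* For a family of sequences $U_\bullet=(U_i)$, put

$$\mathcal RU_\bullet=\big((U_i-S_i\,b\cdot U_\bullet)_i,\ \Delta^{p+1}b\cdot U_\bullet\big).$$

Define $\mathcal R'$ in the same way from $S'$ and $c$. Then $\mathcal N=\|\mathcal Rx\|^2+\|\mathcal R'y\|^2$.

The filter $\tilde Q_i-S_i\,b\cdot\tilde Q$ is divisible by $\Delta^{p+1}$. So (11) gives

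$$\|\mathcal Rv_\bullet\|\lesssim\sqrt{\mathcal N}+\sqrt D+\delta.$$

Each component of $\mathcal R$ has coefficients summing to zero. Lemma 4 therefore gives

$$\|\mathcal Rn\|\lesssim\varepsilon\|\mathcal Rv_\bullet\|+\sqrt{\varepsilon\mathcal S}+a_0,$$

where $a_0$ accounts for negative times. The primed estimates are the same. The slow part of $\mathcal Rx$ has norm at most $\theta\|\mathcal Rv_\bullet\|+\|\mathcal Rn\|$.

Now consider one fast block, with singular value $\omega$. For $t$ near zero, the response to an input $n_i=Q_iW$, $n_i'=P_iW'$ proportional to $e^{kt}$ is

$$u_i=P_iU,\quad v_i=Q_iV,\quad x_i=\lambda Q_iU,\quad y_i=\lambda'P_iV.$$

Here $U,V$ solve $\lambda U=-\omega V+W$ and $\lambda'V=\omega U+W'$. This response has $x_i=Q_i(b\cdot x)/(b\cdot Q)$, and similarly for $y$.

It follows that, for inputs $n_i=S_iW$ and $n_i'=S_i'W'$, the transfer function from $(W,W')$ to $(\mathcal Rx,\mathcal R'y)$ is divisible by $\Delta^{p+1}$. Write the actual input as

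$$n_i=(n_i-S_i\,b\cdot n)+S_i\,b\cdot n,$$

and decompose $n'$ likewise. The fast part of $(\mathcal Rx,\mathcal R'y)$ is then a geometrically decaying convolution of $(\mathcal Rn,\mathcal R'n',s,s')$, with boundedly many forward shifts. Its norm is at most

$$C_\theta\big(\|\mathcal Rn\|+\|\mathcal R'n'\|+\varepsilon\bar a+a_0\big),$$

where $\varepsilon\bar a$ accounts for the forward shifts. Since $C_\theta\sqrt\varepsilon\le\theta$, these bounds give $\mathcal N\lesssim\theta^2(\mathcal N+D+\mathcal S)+\delta^2$. Absorb the term $\theta^2\mathcal N$. ∎

### B.3 The slack as a polynomial

For a real power series $\varphi(t)$, write $\varphi^*(t)=\varphi(-t)$. When $\varphi(0)=0$, expand

$$\varphi=\sum_{r\ge1}\varphi_r(e^t-1)^r,\qquad \tfrac12(\varphi+\varphi^*)=\sum_{r\ge1}\tilde\varphi_r(2-e^t-e^{-t})^r.$$

Define

$$[\varphi]_u=\sum_{r=1}^{p+1}\tilde\varphi_r\|\Delta^ru\|^2,\qquad X_i(\varphi)=\sum_{r=1}^{p+1}\varphi_r\langle e_i,\Delta^ru\rangle.$$

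Define $[\varphi]_v$ and $X_i'$ in the same way from $v,e'$. These functionals depend only on Taylor coefficients through order $2p+2$.

**Lemma 6.** *Let $f,g$ be filters, with $g$ vanishing at $\zeta=1$. Then*

$$\langle fe_i,gu\rangle=X_i(f^*g)+O(\mathcal E).$$

*If $f$ also vanishes at $\zeta=1$, then*

$$\langle fu,gu\rangle=[f^*g]_u+\tfrac12(f_1g_2+f_2g_1)|\Delta u^l|^2+O(\mathcal E).$$

*The same formulas hold for the second player.*

*Proof.* We use the identity

$$\langle\Delta U,V\rangle+\langle U,\Delta V\rangle+\langle\Delta U,\Delta V\rangle=U^l\cdot V^l.\tag{12}$$

Suppose one sequence is a filter applied to $e_i$ or $\Delta^2u$, and the other is a filter applied to $\Delta u$. Then the right side is $O(\mathcal B)$ by (10). In this situation, shifts and factors of $\Delta$ can be moved across the inner product as adjoints, at a cost of $O(\mathcal B)$.

A Taylor remainder of $f$ or $g$ that is divisible by $\Delta^{2p+3}$ contributes $O(\mathcal E)$. Indeed, after moving at most $p+1$ factors of $\Delta$, each side is a filter applied to $e_i$ or $\Delta^{p+2}u$. Each side then has norm $O(\sqrt{\mathcal N}+\delta)$. So we may assume that $f$ and $g$ are polynomials. The first formula follows by moving $f$ across and expanding $f^*g$ in powers of $\Delta$.

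For the second formula, take $f=\Delta^r$ and $g=\Delta^{r+j}$, and use induction on $j\ge0$. The case $j=0$ is immediate. For $j\ge1$, apply (12) with $U=\Delta^ru$ and $V=\Delta^{r+j-1}u$. The brackets obey the same recursion with right side zero, because

$$(e^t-1)+(e^{-t}-1)+(e^t-1)(e^{-t}-1)=0.$$

The only boundary term that is not $O(\mathcal B)$ occurs for $r=j=1$. It contributes $\frac12|\Delta u^l|^2$. ∎

Define

$$\Lambda(\varphi)=[\varphi\lambda^*]_u+[\varphi\lambda']_v,\qquad \chi=\frac{\lambda-(\lambda')^*}{2t},\qquad \tau_r=\Lambda(\chi t^r).$$

Then $\chi(0)=1$, and $\tau_r=0$ for $r>2p+1$. For even $r$, the series $t^{r-1}\lambda\lambda^*$ and $t^{r-1}\lambda'(\lambda')^*$ are odd, so

$$\tau_r=\tfrac12[t^{r-1}\Phi]_u+\tfrac12[t^{r-1}\Phi]_v.$$

This is where the damping enters. By (4),

$$\tau_0=d\|\Delta^pz\|^2+O(D),\qquad \tau_2=-dD,\qquad \tau_4=\tau_6=\dots=0.\tag{13}$$

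Collect the following numbers in a vector $\xi$, and give each a *level*:

- level $r$, for $1\le r\le p+1$: all $X_i(t^r)$ and $X_j'(t^r)$;
- level $1$: $\nu_1=\tau_1+\Gamma$;
- level $2$: the three nonnegative numbers $D$, $|\Delta u^l|^2$ and $|\Delta v^l|^2$;
- odd level $r$, for $3\le r\le2p+1$: $\nu_r=\tau_r$.

Also put $\nu_2=-dD-\frac12|\Delta z^l|^2$, and $\nu_r=0$ for even $r\ge4$. Thus $\nu_r\le0$ for every even $r\ge2$.

**Lemma 7.** *We have $0\le q_{ij}(0)\lesssim|\xi|+\mathcal E$. For each fixed $m\in\mathbb Z$,*

$$q_{ij}(m)-q_{ij}(0)=\Pi_{ij}(m;\xi)+O(\mathcal E).$$

*Here $\Pi_{ij}$ is polynomial in $m$, linear in $\xi$, and determined by the solver. Each coordinate of level $r$ multiplies a polynomial of degree at most $r$. Together, the coordinates of level $r$ contribute*

$$\frac{\nu_r+X_i(t^r)+(-1)^rX_j'(t^r)}{r!}\tag{14}$$

*to the coefficient of $m^r$.*

*Proof.* By definition,

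$$q_{ij}(m)=\sum_{k<l}(\ell_j^{k+m}-\ell_i^k)+\langle x_i,\zeta^mu_j-u_i\rangle+\langle\zeta^my_j,v_i-\zeta^mv_j\rangle.$$

Substitute $x_i=T_iu+e_i$, $y_j=T_j'v+e_j'$ and (11). Terms with two residuals, or with $s$ or $s'$, are $O(\mathcal E)$. Apply Lemma 6 to the rest and subtract the value at $m=0$. Four groups of terms remain.

*Terms without residuals.* The brackets add up to $\Lambda\big((e^{mt}-1)P_jQ_i^*\big)$. Expand the argument in the basis $\chi t^r$. The coefficient of $\tau_r$ is $m^r/r!$ plus terms of lower degree. The coefficient of $\tau_1$ is exactly $m$, and $\tau_0$ does not appear.

*Terms with one residual.* The residuals in $x_i$ and $y_j$ give

$$X_i\big((e^{mt}-1)P_j\big)+X_j'\big((e^{-mt}-1)Q_i\big).$$

Their leading coefficients are those in (14). The residuals in the query points give

$$\sum_hX_h\big((e^{-mt}-1)A_{jh}^*T_i\big)+\sum_hX_h'\big((e^{mt}-1)B_{ih}^*T_j'\big).$$

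Since $T_i$ and $T_j'$ are $O(t)$, the coefficient of $t^r$ here has degree at most $r-1$ in $m$.

*Boundary terms from Lemma 6.* These are $|\Delta u^l|^2$ and $|\Delta v^l|^2$ multiplied by quadratics in $m$. The leading terms are $m^2/4$ and $-3m^2/4$, respectively.

*Loss values.* For $m\ge0$, telescoping gives

$$\sum_{k<l}(\ell_j^{k+m}-\ell_j^k)=m\Gamma+\sum_{h=0}^{m-1}(\ell_j^{l+h}-\ell_1^l).$$

For $m<0$, the last sum is replaced by $-\sum_{h=m}^{-1}$. The definition of the slack, with (8) and (10), gives

$$\ell_j^{l+h}-\ell_1^l=(h+\gamma_j')|\Delta v^l|^2-(h+\gamma_j)|\Delta u^l|^2+O(\mathcal B),$$

where $\gamma_j,\gamma_j'$ depend only on the solver.

The last two groups therefore contribute $m\Gamma$ and a quadratic with leading term $-\frac14m^2|\Delta z^l|^2$. Together with (13), this proves (14).

Finally, $q_{ij}(0)\ge0$ and $q_{ij}(0)+q_{ji}(0)=-\langle w_i-w_j,z_i-z_j\rangle$. By Lemma 6, the right side equals

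$$-\Lambda\big((P_i-P_j)(Q_i-Q_j)^*\big)+O(|\xi|+\mathcal E).$$

The argument of $\Lambda$ is $O(t^2)$, so this term is also $O(|\xi|)$. ∎

Put $\mathcal X=\|\Delta^2z\|^2$ if $p=2$ and some weight is zero. In the other cases of Theorem 1, put $\mathcal X=0$.

**Lemma 8.** *For small $\theta$, and with a larger constant $C_\theta$,*

$$\bar a^2+|\xi|+\mathcal E\lesssim C_\theta a_0^2+\theta\mathcal X.$$

*Proof.* Let $\mathcal H=0$ if all weights are positive. Otherwise let

$$\mathcal H=\sum_{r\ge2}\sum_i\big(|X_i(t^r)|+|X_i'(t^r)|\big).$$

We first show that

$$|\xi|\lesssim\mathcal E+\mathcal H.\tag{15}$$

Since $q_{ij}(m)\ge-O(a_0^2)$, Lemma 7 gives

$$\Pi_{ij}(m;\xi)\ge-C|\xi|-C_m\mathcal E\qquad(m\in\mathbb Z),$$

where $C$ does not depend on $m$. The vector $\xi$ lies in the closed cone defined by its three sign constraints and by

$$\sum_ib_iX_i(t^r)=\sum_jc_jX_j'(t^r)=0.\tag{16}$$

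Suppose these conditions did not imply (15). Normalize and pass to a limit. We obtain a unit vector $\xi$ in the cone, with $\mathcal H=0$, such that every $\Pi_{ij}(\cdot\,;\xi)$ is bounded below on $\mathbb Z$. Let $r$ be the highest level with a nonzero coordinate. Each $\Pi_{ij}$ has degree at most $r$, and its coefficient of $m^r$ is (14).

- If $r$ is odd, (14) vanishes for all $i,j$. Averaging with $b_ic_j$ and using (16) gives $\nu_r=0$. Averaging over one index at a time then gives $X_i(t^r)=X_j'(t^r)=0$.
- If $r$ is even, (14) is nonnegative for all $i,j$. Its weighted average is $\nu_r/r!\le0$, so $\nu_r=0$. For $r=2$, this forces the three nonnegative coordinates to vanish. If all weights are positive, every expression (14) vanishes, and so do $X_i(t^r)$ and $X_j'(t^r)$ as before. If not, these coordinates vanish because $\mathcal H=0$.

In both cases all coordinates of level $r$ vanish, a contradiction. This proves (15).

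Next, Lemma 7 gives

$$\mathcal S\lesssim\sum_{i,j}\sum_{|m|\le N}|q_{ij}(m)|+\mathcal B\lesssim|\xi|+\mathcal E.$$

Lemma 5 then gives $\mathcal N\lesssim\theta^2|\xi|+\theta\mathcal B$. When some weight is zero, Cauchy–Schwarz gives

$$\mathcal H\lesssim\sqrt{\mathcal N}\,(\|\Delta^2z\|+\delta)\lesssim\theta|\xi|+\mathcal B+\theta\|\Delta^2z\|^2.$$

For $p=1$ we have $\|\Delta^2z\|^2=D\le|\xi|$. Substituting in (15) and absorbing $\theta|\xi|$, we get in all cases

$$|\xi|+\mathcal E\lesssim\mathcal B+\theta\mathcal X.$$

By (10) and the definition of $\mathcal B$, it follows that $a_l^2\lesssim\theta\bar a^2+C_\theta a_0^2+\theta\mathcal X$. The right side is nondecreasing in $l$, so it also bounds $\bar a^2$. Absorbing $\theta\bar a^2$ proves the lemma. ∎

### B.4 Completing the proof

Expand $\mathcal D$ using (11) and Lemma 6. The series $(e^{-t}-1)(1+e^t)/2$ is odd, so its bracket vanishes. By (3) and (13),

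$$\mathcal D=\Lambda\big((c\cdot P)(b\cdot Q)^*\big)+O(|\xi|+\mathcal E)=d\|\Delta^pz\|^2+O(|\xi|+\mathcal E+|\Gamma|).\tag{17}$$

Apply Lemma 2 with $z^\circ=z^\star$, and denote the nonnegative sum of gaps on its left side by $\mathcal G$. Using (9), (17) and Lemmas 7 and 8, we obtain

$$\mathcal G+\tfrac14R_l^2+d\|\Delta^pz\|^2\lesssim R_0^2+C_\theta a_0^2+\theta\mathcal X.$$

We have $\mathcal X\le\|\Delta^pz\|^2$. Fix $\theta$ small enough to absorb the last term, and then fix $\varepsilon$. From now on, constants may depend on this $\theta$. We conclude that

$$\mathcal G+R_l^2+\|\Delta^pz\|^2+\bar a^2+|\xi|+\mathcal E+|\Gamma|\lesssim R_0^2+a_0^2.\tag{18}$$

This holds for every starting time, every final time and every saddle point.

**Part (b).** Start at the true initial time, where $a_0\lesssim R$. Combine Lemma 2, (17), (18) and Jensen's inequality.

**Part (c).** For $p\ge2$ and integers $h\ge1$,

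$$|\Delta z^k|\lesssim R/h+h^{p-2}\sum_{j=0}^{ph}|\Delta^pz^{k+j}|.\tag{19}$$

To see this, use Newton's formula to write $z^{k+m}-z^\star$, for $0\le m\le ph$, as a polynomial of degree below $p$ plus a remainder. The remainder is $O(h^{p-1}\sum_{j\le ph}|\Delta^pz^{k+j}|)$. The first difference of the polynomial at $0$ is $\Delta z^k$. Lagrange interpolation at $0,h,\dots,(p-1)h$ gives (19).

Square (19), average over $k<l$, and take $h=\lceil l^{1/(2p)}\rceil$. By (18),

$$\frac1l\|\Delta z\|^2\lesssim R^2\big(h^{-2}+h^{2p-2}/l\big)\lesssim R^2l^{-1/p}.$$

For $p=1$, this bound is already contained in (18). Now $x_i=T_iu+e_i$ and $y_i=T_i'v+e_i'$, with $\|e\|+\|e'\|\lesssim R$. Hence

$$\frac1l\sum_{k=0}^{l-1}a_k^2\lesssim R^2l^{-1/p}.\tag{20}$$

Since $\eta g_k\le a_k$, the bound for the best iterate follows. When $\mathcal X=0$, Lemma 8 restarted at time $k$ gives $a_l\lesssim a_k$ for every $k\le l$. So (20) also bounds $g_l$.

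**Part (a).** Boundedness follows from (18). By (20), there is a subsequence along which $a_k\to0$ and $z^k$ tends to some point $z^\infty$. By (6), $z^\infty$ is a saddle point. Restart (18) along this subsequence, with $z^\infty$ in place of $z^\star$. This gives $z^k\to z^\infty$ and $a_k\to0$, so the queries converge too.

**Part (d).** Let $V_k=R_k^2+a_k^2$. Strong convexity and concavity give

$$\mathcal G\ge\frac{\eta\mu}2\sum_{k=0}^{l-1}|(\hat u^k,\hat v^k)-z^\star|^2.$$

For $p=1$, (18) also gives $\sum_ka_k^2\lesssim V_0$, as in the derivation of (20). Since $\eta\mu\le\varepsilon\le1$, we get $\eta\mu\sum_kV_k\lesssim V_0$.

By (18), $V_l\lesssim V_k$ for $k\le l$. Hence $V_l\lesssim V_0/(\eta\mu l)$ from every starting time. So $V$ halves every $O(1/(\eta\mu))$ iterations. ∎

## C Proof of Theorem 2

Let $H$ be the Jacobian of $G$ at $z^\star$. Constants may now depend on $H$ and $\eta$. For $\varepsilon$ to be chosen, take a product of balls around $z^\star$ on which $\mathcal L$ is convex-concave and $z\mapsto G(z)-Hz$ is $\varepsilon$-Lipschitz.

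If $H(u,v)=0$, take the inner product with $(u,v)$. Semidefiniteness gives $\nabla^2_{uu}\mathcal L\,u=0$ and $\nabla^2_{vv}\mathcal L\,v=0$. It follows that $(u,0)$ and $(0,v)$ both lie in $\ker H$.

So $\ker H$ is a product of subspaces of the two players. It is also the kernel of the symmetric Hessian, and therefore its orthogonal complement is invariant under $H$. Take the kernel as the slow part and its complement as the fast part. The proof of Lemma 3 now applies with $\theta=0$.

Assume for the moment that all points through time $l+1$ lie in the neighborhood. Put

$$\mathcal A^2=\sum_{k=0}^la_k^2,\qquad \mathcal F=(\varepsilon\mathcal A+a_0)\mathcal A.$$

By Lemma 3, the $\ell^2$ norms of $w_i-\Delta z$ and $\Delta^2z$ through time $l$ are $O(\varepsilon\mathcal A+a_0)$. For small $\varepsilon$, this gives $\mathcal A\lesssim\|\Delta z\|+a_0$. Since $|\Delta z^l|^2=\langle\Delta^2z,(1+\zeta)\Delta z\rangle$, it also gives $a_l^2\lesssim\mathcal F$.

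By (8), both $q_{ij}(0)$ and $q_{11}(1)$ are $O(\mathcal F)$. Replace each filter in (7) by its value at $\zeta=1$, and each $w_i$ by $\Delta z$. The definitions of $q_{11}(1)$ and $\mathcal D$ then give

$$\Gamma=\|\Delta v\|^2-\|\Delta u\|^2+O(\mathcal F),$$

$$\mathcal D=(h_u-\tfrac12)\|\Delta u\|^2+(h_v-\tfrac12)\|\Delta v\|^2+O(\mathcal F).$$

By (5), these imply

$$\mathcal D=d\|\Delta z\|^2+\tfrac12(h_v-h_u)\Gamma+O(\mathcal F).$$

Lemma 2 and (9) use convexity and concavity only inside the neighborhood. They yield $R_l^2+\mathcal A^2\lesssim R_0^2+\mathcal F$. For small $\varepsilon$, we conclude that

$$R_l^2+\sum_{k=0}^la_k^2\lesssim R_0^2+a_0^2.\tag{21}$$

By (21) and (6), applied one query at a time, the points through time $l+2$ lie within $O(R)$ of $z^\star$. For small $R$, induction keeps the whole trajectory in a compact part of the neighborhood. This proves the distance bound and $\sum_kg_k^2\lesssim R^2$.

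Since $a_k\to0$, every cluster point is stationary, and hence is a saddle point on the neighborhood. Restarting (21) with a cluster point in place of $z^\star$ proves convergence. ∎

## D Proof of Theorem 3

We use the low-storage four-stage scheme usually credited to Jameson:

$$z_1=z,\quad z_2=z+\tfrac14G(z_1),\quad z_3=z+\tfrac13G(z_2),\quad z_4=z+\tfrac12G(z_3),\quad z^+=z+G(z_4).$$

Its weights are $b=c=(0,0,0,1)$. On $uv$ its multiplier is $\zeta_+=\sum_{j=0}^4(i\eta)^j/j!$, so

$$|\zeta_+|^2=1-\eta^6/72+\eta^8/576.$$

It passes the test with $p=3$.

On $\mathbb R^2\times\mathbb R^2$, let

$$\mathcal L(u,v)=v^TJu+\psi(u)-\psi(v),\qquad \psi(u)=\tfrac12(|u|-1)_+^2.$$

This loss is convex-concave and has a Lipschitz gradient. At a stationary point, $Jv=\nabla\psi(u)$ and $Ju=\nabla\psi(v)$. Hence $u\cdot\nabla\psi(u)+v\cdot\nabla\psi(v)=0$, both gradients vanish, and $u=v=0$. So the origin is the only saddle point.

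The diagonal $u=v$ is invariant. Identify it with $\mathbb C$, where $G(z)=\eta(iz-\nabla\psi(z))$. Start from $z=1$. Then $z_2=1+i\eta/4$ lies outside the unit disc, and

$$\nabla\psi(z_2)=\omega z_2,\qquad \omega=\eta^2/32+O(\eta^4).$$

The next two queries lie inside the disc, because

$$|z_3|^2=1-\eta^2/18+O(\eta^3),\qquad |z_4|^2=1-\eta^2/12+O(\eta^3).$$

Consequently, for small $\eta$,

$$z^+=\zeta_++\frac{\eta^3\omega}6z_2,\qquad |z^+|=1+\frac{\eta^5}{192}+O(\eta^6)>1.$$

The map $z\mapsto z^+$ fixes $0$ and commutes with rotations. It is injective for small $\eta$, because it differs from the identity by an $O(\eta)$-Lipschitz map. Hence $|z^+|$ is an increasing function of $|z|$, and the set $|z|\ge1$ is invariant. The trajectory that starts at $z=1$ never approaches the saddle point. ∎
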